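# Tuning-Free Graph Learning Under Laplacian-Related Constraints: Bounded Mean Degree and Spectral Consistency on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graph obtained by maximizing the Gaussian likelihood, with no penalty, over graph Laplacians or over totally positive precision matrices. The $p$ nodes are random points on a compact manifold of any dimension $d\ge2$, and no graphical model is assumed to hold. We prove that the learned graph has $O(p)$ edges. Its Laplacian, without rescaling, converges in eigenvalues and eigenvectors to $-\sigma_d\,\rho^{-1}\mathrm{div}(\rho\nabla\cdot)$, where $\rho$ is the sampling density and $\sigma_d>0$ depends only on $d$. The limit is the same whether the Laplacian structure is imposed or is extracted from a totally positive estimate. The main step is a local connectivity theorem, proved by continuously exchanging pairs of data points.

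## I. Introduction

A standard way to learn a graph from multivariate data is to fit a Gaussian precision matrix with non-positive off-diagonal entries. One may require this matrix to be a graph Laplacian [2], or impose only the sign constraint, known as total positivity [4], [5]. Under the Laplacian constraint, a large lasso penalty produces a complete graph [3]. Tugnait [1] proposed to keep only total positivity, add a log-sum penalty, and build the Laplacian from the off-diagonal entries. The analysis in [1] assumes a true sparse precision matrix with bounded spectrum and a growing sample size.

The applications that motivate [1] include embedding, manifold learning and clustering. There the nodes are data points, the sample covariance has low rank, and there is no true graph. What matters is whether the lowest eigenvectors of the learned Laplacian describe the geometry of the data. The introduction of [1] also points to the lack of a general rule for choosing a graph construction. We show that, for data on a manifold, the likelihood alone supplies a consistent one.

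### A. Our Contributions

We analyze both estimators with the penalty removed, so that they have no bandwidth, neighbor count or regularization parameter.

1. Both graphs have bounded mean degree, and are locally connected at the scale of the spacing between points (Theorem 1).
2. Their spectra converge to that of a weighted Laplace–Beltrami operator in every dimension $d\ge2$ (Theorem 2).
3. The two limits coincide. Thus the relaxation proposed in [1] loses nothing asymptotically, even when the sample covariance has bounded rank.

### B. Outline and Notation

Sec. II states the problem and discusses earlier work. Sec. III gives deterministic properties of the estimators, and Sec. IV states the theorems. They are proved in the two appendices.

We write $\Omega^\dagger$ for the pseudo-inverse, $\phi_k(L)$ for the $k$th smallest eigenvalue, $e_i$ for a coordinate vector and $\mathbf 1_A$ for the indicator vector of $A$. A set *separates* a pair if it contains exactly one member. Positive constants $c,C$ may change between lines. They depend only on the manifold, the density and a fixed finite atlas.

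## II. Problem Formulation and Related Work

### A. Graph Laplacians and the Two Estimators

Given $x(1),\dots,x(n)\in\mathbb R^p$, attach to node $i$ the point $z_i=n^{-1/2}(x_i(1),\dots,x_i(n))$. The sample covariance is $\hat\Sigma_{ij}=z_i^\top z_j$. Put $c_{ij}=\|z_i-z_j\|^2$, and consider
$$\hat\Omega=\arg\min_\Omega\ \mathrm{tr}(\Omega\hat\Sigma)-\ln{\det}^*\Omega, \tag{1}$$
where $\det^*$ is the product of the nonzero eigenvalues.

- The **CGL estimator** minimizes over combinatorial Laplacians of connected graphs.
- The **TP estimator** minimizes over $\Omega\succ0$ with $\Omega_{ij}\le0$ for $i\ne j$. Here the variables are normalized so that $\|z_i\|=1$, as in the real-data example of [1].

In both cases set $\hat W_{ij}=-\hat\Omega_{ij}$ for $i\neq j$, $\hat W_{ii}=0$, and $\hat L=\mathrm{diag}(\hat W\mathbf 1)-\hat W$. The edges are the pairs with $\hat W_{ij}>0$.

For distinct points, each minimizer exists and is unique. For TP this is proved in [4]. For CGL the objective is strictly convex and coercive, since its first term is $\sum_{i<j}W_{ij}c_{ij}$.

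### B. Nodes on a Manifold

We fix $n$, let $p\to\infty$, and draw the $z_i$ from a manifold $\mathcal M\subset\mathbb R^n$. This describes $p$ objects with $n$ features. It also describes $n$ smooth signals recorded at $p$ random sensor locations, provided that the signals jointly embed the sensor domain.

### C. Related Work and Comparisons

Likelihoods such as (1) were proposed for structure discovery and dimension reduction in [8], [9]. Consistency in Stein's loss as $n\to\infty$ is proved in [6], [7]. That loss averages over all eigenvalues and does not control the lowest ones.

Spectral convergence is known for distance-threshold and nearest-neighbor graphs whose degree grows at least logarithmically [10], [11]. For graphs defined by optimization, [12] proves pointwise consistency of bi-stochastic kernels, and [13] proves it for an approximation to quadratically regularized transport. These constructions have a tuning parameter and growing degree. At bounded degree, diffusion limits are known for explicit geometric graphs, including Delaunay triangulations [14] and the giant component of a random geometric graph [15]. We know of no such result for (1), where each weight depends on all the data.

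Several ingredients are borrowed. Lemma 2 develops the optimality argument of [6], [7], and the edge-length bound is related to the path bound of [5]. We count cuts using [16]. Lemma 5 resembles Dyson's kinetic-energy bound for a hard-sphere gas [17]. It replaces the independent addition of edges used in percolation [18], which is unavailable here. Appendix B adapts the variational method of stochastic homogenization [19].

## III. Properties of the Solution

In this section the points are arbitrary and distinct. Drop the hats, let $b=\Omega\mathbf 1$, so that $\Omega=L+\mathrm{diag}(b)$, and define
$$R_{ij}=(e_i-e_j)^\top\Omega^\dagger(e_i-e_j),\qquad \mathrm{cut}(A)=\sum_{i\in A,\,j\notin A}W_{ij},$$
$$Q(A)=\mathbf 1_A^\top\Omega\mathbf 1_A=\mathrm{cut}(A)+\sum_{i\in A}b_i .$$

**Lemma 1.** *Both estimators satisfy the following.*

*(a) $R_{ij}\le c_{ij}$, with equality on edges, and $R_{ij}\le R_{ik}+R_{kj}$.*

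*(b) $W_{ij}c_{ij}\le1$ and $\sum_{i<j}W_{ij}c_{ij}\le p$. For CGL this sum equals $p-1$ and $b=0$. For TP, $b_i=1-\frac12\sum_jW_{ij}c_{ij}$.*

*(c) If $A$ separates $\{i,j\}$, then $Q(A)\ge1/c_{ij}$.*

*Proof.* For CGL, the derivative of (1) in $W_{ij}$ is $c_{ij}-R_{ij}$. The rest of (a) and (b) are standard properties of effective resistance.

For TP let $\Sigma=\Omega^{-1}$. The optimality conditions are $\Sigma_{ii}=1$ and $\Sigma_{ij}\ge1-c_{ij}/2$, with equality on edges. Also $R_{ij}=2-2\Sigma_{ij}$. Principal submatrices of $\Omega$ have non-negative inverses. Hence $\Sigma_{ij}\ge\Sigma_{ik}\Sigma_{kj}$, which gives the triangle inequality. For the same reason, the Schur complement onto $\{i,j\}$ shows that $W_{ij}\le\Sigma_{ij}/(1-\Sigma_{ij}^2)\le1/R_{ij}$. The formula for $b_i$ is $[\Omega\Sigma]_{ii}=1$, and $\sum_ib_i\ge0$ bounds the sum in (b).

Finally, the Cauchy–Schwarz inequality gives $1\le R_{ij}Q(A)$. ∎

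Let $\Omega,\Omega'$ both be feasible for CGL, or both for TP, and let $\Delta=\Omega'-\Omega$. Their symmetrized Stein loss satisfies
$$\mathcal S(\Omega,\Omega'):=\mathrm{tr}\big[\Delta(\Omega^\dagger-\Omega'^\dagger)\big]=\mathrm{tr}(\Delta\Omega^\dagger\Delta\Omega'^\dagger)\ \ge\ \frac14\sum_{i,j}\frac{\Delta_{ij}^2}{\Omega_{ii}\Omega'_{jj}}. \tag{2}$$
The inequality holds because $\Omega\preceq2\,\mathrm{diag}(\Omega)$, so that $\Omega^\dagger\succeq(2\,\mathrm{diag}\,\Omega)^{-1}$ on the range of $\Delta$, and likewise for $\Omega'$.

**Lemma 2.**

*(a) Estimates of the same type for two point configurations satisfy*
$$\mathcal S(\Omega,\Omega')\le\sum_{i<j}(W'_{ij}-W_{ij})(c_{ij}-c'_{ij}).$$

*(b) Let $L$ be the CGL estimate, and partition the nodes into blocks. Form $L'$ by replacing the weights inside each block with that block's own CGL estimate. Then $\mathcal S(L,L')$ is at most the number $N_\times$ of edges between blocks.*

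*(c) Let $\Omega$ be the TP estimate and $L'$ the CGL estimate for the same points. Then $\mathcal S(\Omega,L'+e_1e_1^\top)\le p\max_iR'_{1i}$.*

*Proof.* In (a) and (b), $\mathcal S=\sum_{i<j}(W'_{ij}-W_{ij})(R_{ij}-R'_{ij})$. Part (a) now follows from Lemma 1(a).

In (b), only pairs inside blocks contribute. On these pairs $R'\le c$ by Rayleigh monotonicity. Summing over them gives
$$\sum W(R'-R)\le0,\qquad \sum W'R\le p-1,\qquad \sum W'R'\ge p-1-N_\times .$$

In (c), put $\Omega'=L'+e_1e_1^\top$, so that $[\Omega'^{-1}]_{ii}=1+R'_{1i}$. By Lemma 1,
$$\mathrm{tr}(\Omega'\Omega^{-1})=\sum_{i<j}W'_{ij}R_{ij}+1\le p,$$
$$\mathrm{tr}(\Omega\Omega'^{-1})=\sum_{i<j}W_{ij}R'_{ij}+\sum_ib_i(1+R'_{1i})\le p+\sum_ib_iR'_{1i}.$$
Add these, subtract $2p$, and use $b_i\le1$. ∎

## IV. Theoretical Analysis

We make two assumptions.

- **(A1)** $\mathcal M\subset\mathbb R^n$ is a smooth, compact, connected submanifold without boundary, of dimension $d\ge2$. For TP it lies in the unit sphere.
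- **(A2)** $z_1,\dots,z_p$ are i.i.d. with a smooth positive density $\rho$ on $\mathcal M$.

Let $\varepsilon=p^{-1/d}$. Both theorems hold for both estimators.

**Theorem 1 (Sparsity and local connectivity).** *Assume (A1)–(A2).*

*(a) A given node has an edge of geodesic length greater than $r\varepsilon$ with probability at most $Ce^{-cr^d}$. All moments of its degree are bounded uniformly in $p$. In particular, the expected number of edges is at most $Cp$.*

*(b) Let $x_0$ lie in a fixed compact part of a chart, and let $2\le m\le p^{1/d^2}$. For every $k$, the following holds with probability at least $1-C_km^{-k}$. Any two nodes within coordinate distance $m\varepsilon$ of $x_0$ are joined by a path that stays within distance $3m\varepsilon$ of $x_0$ and has all weights at least $1/(m\varepsilon^2)$.* •

Let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues of $-\rho^{-1}\mathrm{div}(\rho\nabla\cdot)$ on $L^2(\rho)$.

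**Theorem 2 (Spectral consistency).** *There is a constant $\sigma_d\in(0,1/d]$, depending only on $d$, such that under (A1)–(A2), for each fixed $k$,*
$$\phi_k(\hat L)\to\sigma_d\,\mu_k\quad\text{in probability as }p\to\infty .$$
*If $v$ is an eigenvector for $\phi_k(\hat L)$ with $p^{-1}\sum_iv_i^2=1$, then*
$$\min_F\ \frac1p\sum_{i=1}^p\big(v_i-F(z_i)\big)^2\to0\quad\text{in probability},$$
*where $F$ ranges over the eigenspace of $\mu_k$.* •

*Remark 1.* Nearest-neighbor and distance-threshold graphs of bounded mean degree have order $p$ connected components. Every fixed eigenvalue of their Laplacians is therefore zero with probability tending to one. The likelihood graph is consistent at the same sparsity.

*Remark 2.* The constant $\sigma_d$ is defined in (6). It is not needed for eigenvectors or for ratios of eigenvalues. Its positivity rests on Theorem 1(b). The bound $R_{ij}\le c_{ij}$ does not give that result directly: when $d\ge3$, two adjacent nodes can have bounded resistance even though every path between them travels very far.

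## V. Conclusions

On manifold data, the unpenalized likelihood yields a graph with linearly many edges and a consistent low spectrum. This holds under the Laplacian constraint and under total positivity alone. We have not obtained a convergence rate or a closed form for $\sigma_d$. Noise off the manifold and the log-sum penalty of [1] are not covered.

## Appendix A. Proof of Theorem 1

### A. Edge lengths

On $\mathcal M$, Euclidean distance is at least $c_1$ times geodesic distance. Fix an integer $k>9/c_1^2$. Divide a shortest geodesic between the ends of an edge, of length $D$, into $k$ equal parts. If each division point had a node within distance $D/k$, Lemma 1(a) would give
$$c_1^2D^2\le c_{ij}=R_{ij}\le 9D^2/k,$$
a contradiction. So the edge forces an empty ball of radius $D/k$ within distance $D$ of its ends. A covering argument at each dyadic value of $D$ proves the tail bound in (a). The degree bounds follow by counting nodes within the length of the longest edge. The same chaining shows that $\max_{i,j}R_{ij}\to0$ in probability.

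### B. Set-up for part (b)

The idea is to rotate pairs of nearby nodes about their midpoints. A half turn exchanges the two nodes, which destroys a light cut passing between them. But the weights change slowly under rotation, and a connected graph has few light cuts. Lemma 5 turns these facts into a contradiction.

Center the coordinates at $x_0$. Multiply lengths by $\varepsilon^{-1}$, costs by $\varepsilon^{-2}$ and $\Omega$ by $\varepsilon^2$. Then $|b_i|\le\varepsilon^2(1+\deg i)$ and $\varepsilon^2\le m^{-2d}$. Let $B_r$ be the coordinate ball of radius $r$.

We may assume that $m$ is large. Put $\ell=\lceil\ln m\rceil$ and $s=\ell^{-3d-3}$. **In this appendix, $X\lesssim Y$ means $X\le C\ell^CY$.** A quantity is *negligible* if it is $O(m^{-k})$ for every $k$, uniformly in $p$.

Call a pair of nodes *near* if its distance is at most $3\ell$. Introduce three auxiliary random choices.

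- For each near pair, choose uniformly a two-dimensional plane containing it. The pair's *circle* lies in this plane and has the pair as a diameter.
- *Mark* each node independently with probability $\ell^{-d}$.
- Choose a uniformly shifted grid of cubic *cells* of side $10K\ell$, with $K\ge3$ fixed below.

Let $\mathcal G$ be the event that:

- every cell meeting $B_{6m}$ holds at most $C\ell^d$ nodes;
- every ball of radius $\ell$ centered in $B_{5m}$ holds an unmarked node;
- so does every geodesic ball of radius $r\ge\ell$ centered within distance $C(m+r)$ of the origin.

Since $d\ge2$, the event $\mathcal G$ fails with negligible probability. By Sec. A, for a constant $K$ depending only on $\mathcal M$ and the chart, $\mathcal G$ implies:

**(R1)** Each ball of radius $\ell$ centered in $B_{5m}$ holds between $1$ and $C\ell^d$ nodes. Each edge meeting $B_{4m}$ has length at most $K\ell$.

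Under (R1), every curve in $B_{5m}$ is followed within distance $\ell$ by a chain of near pairs. Thus every nonempty node set $A\subset B_{4m}$ separates a near pair. Lemma 1(c) and the bound on $b$ give
$$\mathrm{cut}(A)\ge c\ell^{-2},\qquad \tfrac12Q(A)\le\mathrm{cut}(A)\le2Q(A). \tag{3}$$
So there is $\delta=\ell^{-C}$ such that every such set of diameter at most $\ell^3$ has an outgoing edge of weight at least $\delta$. Call edges of weight at least $\delta$ *heavy*.

A *defect* is either a pair at distance less than $s$, or a near pair together with a third node within distance $s$ of its circle. A near pair is *clear* if no node of a defect lies within $20K\sqrt d\,\ell$ of its midpoint. Fix a constant $K_1$ much larger than $K\sqrt d$, and consider:

**(R2)** For each $y\in\mathbb Z^d\cap B_{4m}$, one of the shells $\{jK_1\ell\le\|x-y\|<(j+1)K_1\ell\}$, $1\le j\le\ell$, contains no defect.

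The expected number of defects in a shell is at most $C\ell^{3d+1}s\le1/\ell$. Defects contained in different shells use different nodes, so all $\ell$ shells contain one with probability at most $\ell^{-\ell}$. Hence (R2) fails with negligible probability. Call the sample, with its circles, *regular* if (R1) and (R2) hold.

**Lemma 3.** *In a regular sample, suppose $A$ separates a near pair in $B_{3m}$. Then within distance $C\ell^2$ it separates a heavy edge or a clear pair.*

*Proof.* Take a defect-free shell around the pair. By the choice of $\delta$, each member of the pair is joined to the outside of the shell by heavy edges. Both paths come within $K\ell$ of the shell's middle sphere. If $A$ separates no edge on these paths, then both $A$ and its complement have nodes that close to the sphere. The sphere is connected, so a chain of near pairs along it joins these two nodes. All pairs in the chain are clear, and $A$ separates one of them. ∎

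### C. Rotors

Suppose a cell contains exactly two marked nodes. They form a *rotor* if:

- their distance lies in $[s,3\ell]$;
- their midpoint lies in $B_{3m}$ and within $\ell$ of the cell's center;
- their circle is at distance at least $s$ from all unmarked nodes;
- the unmarked nodes of the cell are at mutual distances at least $s$.

Given a regular sample, each clear pair in $B_{3m}$ is a rotor with probability at least $c\ell^{-2d}$ over the marks and the grid. The reverse Markov inequality therefore gives:

**(D)** Among any $k$ clear pairs in $B_{3m}$, selected before the marks and the grid, $\gtrsim k$ are rotors with conditional probability $\gtrsim1$.

Turning a rotor on its circle changes neither the set of rotors nor $\mathcal G$. Condition on the marks, the grid, the labels and circles of the rotors, and the positions of all other nodes. Call this information the *frozen data*, and assume that it lies in $\mathcal G$.

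The remaining variables are the rotor angles $\theta$, which are independent. The density of each is proportional to the product of the coordinate sampling densities at two opposite points of its circle. It therefore lies between two positive constants.

**Lemma 4.** *The matrix $\Omega$ is a Lipschitz function of $\theta$. Almost everywhere, its derivative $\dot\Omega$ in any unit direction satisfies*
$$\big\|(\Omega^\dagger)^{1/2}\,\dot\Omega\,(\Omega^\dagger)^{1/2}\big\|_F\lesssim1 .$$

*Proof.* Apply Lemma 2(a) to angles $\theta,\theta'$. A pair contributes only if it contains a rotor node and is an edge in one of the two configurations. Both its ends then lie well inside that rotor's cell. Neither has another node within distance $s$, so their diagonal entries are $\lesssim1$ in both configurations, by Lemma 1(b). Over these pairs, $\sum(c_{ij}-c'_{ij})^2\lesssim\|\theta-\theta'\|^2$. By (2) and the Cauchy–Schwarz inequality, $\mathcal S\lesssim\sqrt{\mathcal S}\,\|\theta-\theta'\|$. Thus $\mathcal S\lesssim\|\theta-\theta'\|^2$, which gives both claims. ∎

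Fix a set $J$ of rotors, determined by the frozen data. For a set $A$ of node labels, let $\nu(A)$ be the number of rotors in $J$ that $A$ separates. This does not depend on $\theta$. Let $\kappa(A)$ be the number of those rotors that touch a heavy edge separated by $A$.

**Lemma 5.** *There is a constant $c_0>0$ with the following property. Let $T\ge\ell^2$. Let the frozen data determine a family $\mathcal A$ of sets with $\nu(A)\ge1$, and functions $U_A(\theta)$ with Lipschitz constants at most $m^C$. Suppose that, outside an event of negligible probability,*

*(i) $\sum_{A\in\mathcal A}e^{-U_A/2}\le m^C$;*

*(ii) every $A\in\mathcal A$ with $U_A\le4T$ satisfies $\|\nabla U_A\|^2+\kappa(A)\le c_0\,\nu(A)$.*

*Then $P(U_A\le T\text{ for some }A\in\mathcal A)$ is negligible.*

*Proof.* Add to $\mathcal A$ a dummy element with $U=T$ and $\nu=\kappa=0$. Let $\pi_\theta(A)\propto e^{-U_A(\theta)}$ be a probability distribution on the enlarged family. Write $\langle\cdot\rangle$ for its average, and put $\psi_A=\sqrt{\pi_\theta(A)}$.

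Let $A$ separate rotor $j$, and fix the other angles. Some heavy edge joins the rotor to a third node. A half turn leaves the point set unchanged and exchanges the rotor's two labels. By uniqueness of the estimate, the same geometric edge is present afterwards, and $A$ separates it in exactly one of the two positions.

Thus the set $S_j$ of angles at which rotor $j$ contributes to $\kappa(A)$ contains a member of every antipodal pair. Comparing $\psi_A$ at each angle with its value at that member gives
$$\int\psi_A^2\,d\theta_j\le C\int(\partial_j\psi_A)^2\,d\theta_j+C\int_{S_j}\psi_A^2\,d\theta_j .$$
The same holds for the conditional law of $\theta_j$. Also,
$$\sum_A\|\nabla\psi_A\|^2=\tfrac14\big\langle\|\nabla U-\langle\nabla U\rangle\|^2\big\rangle\le\tfrac14\langle\|\nabla U\|^2\rangle .$$
Sum over $j$ and $A$, and take expectations on $\mathcal G$:
$$E\langle\nu\rangle\le C_*\,E\big\langle\|\nabla U\|^2+\kappa\big\rangle. \tag{4}$$

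Under (i), $\pi_\theta(U>4T)\le e^{T}e^{-2T}m^C$, which is negligible. The integrand on the right of (4) is always at most $m^C$. So with $c_0=1/(2C_*)$, condition (ii) bounds that side by $\frac12E\langle\nu\rangle$ plus a negligible term. Hence $E\langle\nu\rangle$ is negligible. But $\langle\nu\rangle\ge\frac12$ whenever some $A\in\mathcal A$ has $U_A\le T$. ∎

We verify (i) with the cut-counting theorem of Karger and Stein [16]:

> If every cut of a weighted graph on $N$ vertices has weight at least $w_0>0$, then for each integer $\alpha\ge1$, at most $N^{2\alpha}$ cuts have weight at most $\alpha w_0$.

### D. A first lower bound on cuts

**Lemma 6.** *Outside an event of negligible probability, every nonempty node set $A\subset B_{5m/2}$ separates $\lesssim\mathrm{cut}(A)^2$ near pairs. On the same event, for every $\tau>0$, if all edges leaving such a set have weight at most $2\tau$, then $\mathrm{cut}(A)\gtrsim1/\tau$.*

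*Proof.* Let $J$ contain all rotors, and let $V$ be the set of nodes in cells meeting $B_{5m/2}$. For $A\subset V$ put
$$U_A=\ell^4\min\{Q(A),m^{d+1}\}.$$
Contract the complement of $V$ to one vertex. Then (3) and the cut-counting theorem give (i). The truncated terms contribute at most $2^{Cm^d}e^{-m^{d+1}}$.

Lemma 4 gives $\|\nabla U_A\|\lesssim U_A$. For an integer $T\in[\ell^2,m^d]$, the condition $U_A\le4T$ therefore implies $\|\nabla U_A\|^2+\kappa(A)\lesssim T^2$. So (ii) holds for the family $\{A\subset V:\nu(A)\ge\ell^{C}T^2\}$ with $C$ large. Lemma 5 and a union bound over $T$ show that, outside a negligible event,
$$\nu(A)\lesssim\mathrm{cut}(A)^2\quad\text{for all }A\subset V. \tag{5}$$

Now suppose a regular sample has a set $A\subset B_{5m/2}$ that separates $a\ge\ell^{C'}\mathrm{cut}(A)^2$ near pairs, with $C'$ large. It separates at most $\mathrm{cut}(A)/\delta$ heavy edges. By Lemma 3, it separates $\gtrsim a$ clear pairs. By (D), it then violates (5) with conditional probability $\gtrsim1$. Such samples therefore have negligible probability.

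Finally, each edge leaving $A$ has a separated near pair within distance $C\ell$. If all these edges have weight at most $2\tau$, then $\mathrm{cut}(A)\lesssim\tau\,\mathrm{cut}(A)^2$. ∎

### E. Proof of Theorem 1(b)

Put $\eta=m^{-1/20}$ and $\tau=\eta^2$. Fix an integer $r\in[3m/2,2m]$, and let $J$ consist of the rotors with midpoint in $B_{r-\ell^2}$.

**Windows.** For $u\in\ell\mathbb Z^d\cap B_r$, take the nodes in cells that meet the ball of radius $(K+2\sqrt d)\ell$ about $u$. Close this set under the relation "distance less than $s$", and call the result the *window* $N_u$. Windows do not depend on $\theta$. Each has diameter at most $C\ell$ and at most $C\ell^d$ nodes. Edges leaving a window have length at least $s$, so $\mathrm{cut}(N_u)\lesssim1$.

Let $V$ be the union of the windows. Call $N_u$ a *boundary window* if $\|u\|>r-\ell^2$, and let $V^\circ$ be the set of nodes of $V$ in no boundary window. The boundary windows form a connected overlapping family. Every edge touching $V^\circ$ or a rotor of $J$ lies inside some window.

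For $A\subset V$, let $Y_u(A)$ be the total weight of edges inside $N_u$ separated by $A$. Let $h(A)$ count the windows that meet both $A$ and $V\setminus A$, and let $h_\partial(A)$ count the boundary windows among them. Let $g$ equal $0$ below $\tau$, equal $1$ above $2\tau$, and be linear in between. Define
$$U_A=\sum_u\Big[\eta\min\{Y_u(A),1\}+\ell^{d+2}g(Y_u(A))\Big]+\ell^{d+2}h_\partial(A).$$
For an integer $k\ge m^{9/20}$, we apply Lemma 5 with
$$\mathcal A=\{A\subset V:\ \nu(A)=k,\ h(A)\le k/\eta\},\qquad T=\eta^8k .$$

**Condition (i).** The *record* of $A$ lists each window that has $Y_u(A)\ge2\tau$ or is counted by $h_\partial(A)$, together with $A\cap N_u$. Let $y(A)$ be the sum of $Y_u(A)$ over unlisted windows. Then
$$U_A\ge\eta\,y(A)+\ell^{d+2}\cdot\#\{\text{listed windows}\}.$$

Fix a record, and let $A_0$ minimize $y$ among sets with that record. For any other such set $A$, the symmetric difference $A\triangle A_0$ splits no listed window and no boundary window. Hence it, or its complement in $V$, is a subset $A'$ of $V^\circ$. Each edge leaving $A'$ lies in an unlisted window and is separated by $A$ or $A_0$. So all these edges have weight below $2\tau$, and $\mathrm{cut}(A')\le2y(A)$.

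Contract the complement of $V^\circ$, and also every edge of weight at least $2\tau$. By Lemma 6, every cut of the resulting graph has weight at least some $w_0\gtrsim1/\tau$. Since $\eta w_0\gtrsim m^{1/20}$, the cut-counting theorem bounds the sum of $e^{-\eta y(A)/2}$ over sets with this record by
$$2+2\sum_{\alpha\ge1}(Cm^d)^{2\alpha}e^{-\eta(\alpha-1)w_0/4}\le m^C .$$
Summing over records multiplies this by at most $\prod_u\big(1+2^{|N_u|}e^{-\ell^{d+2}/2}\big)\le2$. This proves (i).

**Condition (ii).** Write $Y_u=-f_u^\top\Omega\tilde f_u$, where $f_u=\mathbf 1_{A\cap N_u}$ and $\tilde f_u=\mathbf 1_{N_u\setminus A}$. If $Y_u\le1$, then $f_u^\top\Omega f_u\lesssim1$ and $\tilde f_u^\top\Omega\tilde f_u\lesssim1$. For coefficients $\alpha_u$ supported on such windows, Lemma 4 gives
$$\Big(\sum_u\alpha_u\dot Y_u\Big)^2\lesssim\sum_{u,u'}\alpha_u\alpha_{u'}(f_u^\top\Omega f_{u'})(\tilde f_u^\top\Omega\tilde f_{u'})\lesssim\sum_u\alpha_u^2 .$$
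The last step holds because each window meets or is adjacent to a bounded number of others.

A window with $Y_u>1$, or one not split by $A$, contributes nothing to $\nabla U_A$. At most $U_A/(\eta\tau)$ windows have $Y_u\ge\tau$. Therefore
$$\|\nabla U_A\|^2\lesssim\eta^2h(A)+\frac{U_A}{\eta\tau^3}=\eta^2h(A)+\eta^{-7}U_A .$$
This also gives the required Lipschitz bound. Moreover $\kappa(A)\lesssim U_A$, since $\delta\ge2\tau$. For $A\in\mathcal A$ with $U_A\le4T$, both quantities are $\lesssim\eta k$. This proves (ii).

By Lemma 5 and a union bound over $r$ and $k$, the following event has negligible probability:

**(E)** For some $r$ and some $A\subset V$, we have $\nu(A)\ge m^{9/20}$, $h(A)\le\nu(A)/\eta$ and $U_A\le m^{-2/5}\nu(A)$.

**Conclusion.** Suppose the claim of Theorem 1(b) fails for a regular sample. Consider the graph on the nodes of $B_{3m}$ formed by edges of rescaled weight at least $1/m$. Some component $A_*$ separates two nodes of $B_m$.

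Let $a(r)$ count the near pairs separated by $A_*$ with midpoint in $B_r$. Then $a(m+2\ell)\ge1$ and $a(5m/2)\le m^C$. So there is an integer $r\in[3m/2,2m]$ with
$$a(r+\ell^3)-a\le m^{-1/2}a,\qquad\text{where } a:=a(r-\ell^3).$$
Otherwise $a(\cdot)$ would grow faster than any power of $m$.

We claim that $a\ge m^{1/2}$. This is immediate if the left side is nonzero. If it is zero, all nodes within $\ell^2$ of the sphere $\partial B_r$ lie on the same side of $A_*$. The nodes of $B_r$ on the other side form a nonempty set with $\lesssim a$ outgoing edges, each of weight below $1/m$. Then (3) gives $a\gtrsim m$.

Now draw the marks and the grid, and put $A=A_*\cap V$. Every split window has a separated near pair within distance $C\ell$. Hence $h(A)\lesssim a$ and $h_\partial(A)\lesssim m^{-1/2}a$. Each $Y_u(A)$ is $\lesssim1/m$, and so is below $\tau$. Thus $U_A\lesssim m^{-1/2}a$.

The set $A_*$ separates no heavy edge inside $B_{3m}$. By Lemma 3 and (D), $\nu(A)\gtrsim a$ with conditional probability $\gtrsim1$, and then (E) occurs. The failure probability in Theorem 1(b) is therefore negligible. ∎

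## Appendix B. Proof of Theorem 2

Write $\|f\|_p^2=p^{-1}\sum_if_i^2$, $\mathcal E_p(f)=p^{-1}f^\top\hat Lf$ and $w=\varepsilon^2\hat W$. Cover $\mathcal M$ by finitely many closed coordinate cubes. In a chart, let $\tilde\rho(x)$ be the sampling density with respect to $dx$, and let $|\xi|_x$ be the Riemannian norm of a covector. Weighted point sets *converge locally* if their points and weights converge on bounded sets.

### A. The limiting graph

We use the following consequence of (2). For the matrices in Lemma 2(b) and (c), Lemma 1(b) gives $\sum_i\Omega_{ii}\min_{j\ne i}c_{ij}\le Cp$. Rescaled nearest-neighbor distances are bounded below at most nodes, so rescaled diagonal entries are bounded at most nodes. Hence, if $\mathcal S/p$ is small, the two sets of rescaled weights are locally close around all but a small fraction of the nodes.

Let $\Pi$ be a unit-rate Poisson process in $\mathbb R^d$. Tile space with uniformly shifted parallelepipeds of a fixed shape and scale $t$. Let $w^t$ consist of the CGL estimates of the separate tiles.

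By Lemma 1(a), the open ball with an edge as diameter contains no node of the same tile. The expected total edge length per unit volume is thus bounded. So the edges of $w^{t'}$ cross an independent tiling of scale $t$ at rate $O(1/t)$.

Apply Lemma 2(b) in each tile of scale $t'$, let $t'\to\infty$, and then let $t\to\infty$. This shows that $w^t$ converges locally in probability to a limit $w^\infty$. The two tilings may have different shapes and independent shifts. Hence $w^\infty$ is a function of $\Pi$ alone, and commutes with translations and rotations.

For a function $G$ on $\Pi$ and any $y\in\mathbb R^d$, write $G(y)$ for its value at the node nearest to $y$. Call a random $G$ a *potential of slope $\xi$* if:

- $\Pi$ and the increments of $G$ are jointly stationary;
- $E|G(y)-G(0)|$ is locally bounded;
- $E[G(y)-G(0)]=\xi\cdot y$.

Define
$$\sigma_d=\inf_{G\text{ of slope }e_1}e(G),\qquad e(G)=\frac12E\sum_{y\in\Pi\cap[0,1]^d}\ \sum_{y'\in\Pi}w^\infty_{yy'}\big(G(y)-G(y')\big)^2. \tag{6}$$
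By rotation invariance, the infimum for slope $\xi$ is $\sigma_d\|\xi\|^2$. Testing with the $d$ coordinate functions, and using Lemma 1(b) and Fatou's lemma, gives $\sigma_d\le1/d$.

Let $\omega_x$ be the corresponding graph for intensity $\tilde\rho(x)$ and the metric at $x$. By a linear change of variables, the infimum of $e(G)$ on $\omega_x$ over potentials of slope $\xi$ is
$$\sigma_d\,\tilde\rho(x)\,|\xi|_x^2. \tag{7}$$

### B. Typical samples

Let $\omega_p(x)$ be the learned graph, centered at $x$, with lengths divided by $\varepsilon$ and weights $w$. Consider this property of a sequence of samples:

**(T1)** For $x$ uniform in each coordinate cube, $(x,\omega_p(x))$ converges in law to $(x,\omega_x)$.

This convergence holds in probability. For CGL, partition the chart into shifted cubes of side $t\varepsilon$, and put all remaining nodes in one further block. By Theorem 1(a), $E N_\times\le Cp/t+o(p)$. Lemma 2(b) lets us replace $w$ by the block estimates, with an error that vanishes as $t\to\infty$. A block estimate is a continuous function of its costs. Near two distinct locations, the rescaled sample converges to independent Poisson processes. A second-moment argument therefore proves the analog of (T1) for fixed $t$, and we let $t\to\infty$. For TP, use Lemma 2(c) and $\max R'_{ij}\to0$.

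For each point $q$ of the grid $\varepsilon\mathbb Z^d$ in a coordinate cube, let $n_q$ be the number of nodes in its grid cube. Use rescaled balls $B_m$ about $q$. Let $m_q$ be the least integer $m\ge4\sqrt d$ such that:

- the conclusion of Theorem 1(b) holds;
- $B_{3m}$ holds at most $m^{d+1}$ nodes;
- $B_m$ contains the node nearest in $\mathbb R^n$ to each location in $B_{2\sqrt d}$.

By Theorem 1, $P(m_q>m)\le C_km^{-k}$ for $m\le p^{1/d^2}$ and all $k$. In particular, all $m_q$ lie in this range with probability tending to one. Hence the following averages are bounded in probability:

**(T2)** For a sufficiently large fixed power, the averages of that power of $m_q$, $n_q$, the node degrees and the rescaled longest edge at each node are bounded in $p$.

It suffices to prove the theorem along every deterministic sequence of samples satisfying (T1) and (T2). Fix one.

### C. Compactness

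Say that $f_p\to F\in L^2(\rho)$ if, for each $\gamma>0$, some continuous $H$ has $\|F-H\|_{L^2(\rho)}\le\gamma$ and $\limsup\|f_p-H\|_p\le\gamma$. This convergence preserves linear combinations and inner products.

Let $o_q$ be the oscillation of $f$ over the nodes in $B_{m_q}$. The Cauchy–Schwarz inequality along a path gives
$$o_q^2\le m_q^{d+2}\sum_{\{i,j\}\subset B_{3m_q}}w_{ij}(f_i-f_j)^2 .$$
For any edge, the sum of $m_q^{-d-1}$ over those $q$ whose ball $B_{3m_q}$ contains it is at most $C$. Therefore
$$\varepsilon^d\sum_qm_q^{-2d-3}(o_q/\varepsilon)^2\le C\,\mathcal E_p(f). \tag{8}$$
Fix $\alpha\in(2d/(d+2),2)$. By Hölder's inequality and (T2),
$$\varepsilon^d\sum_q(o_q/\varepsilon)^\alpha\le C'\,\mathcal E_p(f)^{\alpha/2}, \tag{9}$$
where $C'$ depends on the bound in (T2).

Suppose $\|f_p\|_p$ and $\mathcal E_p(f_p)$ are bounded. Let $F_p$ be the nearest-node extension of $f_p$, and let $\bar F_p$ interpolate its grid values multilinearly. By (T2), $\max m_q$ and $\max n_q$ grow at most like a small power of $p$. So (8) gives $\varepsilon^d\sum_q(1+n_q)o_q^2\to0$.

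By (9), $\nabla\bar F_p$ is bounded in $L^\alpha$. By Rellich's theorem, $\bar F_p$ minus its mean is precompact in $L^\beta$ for some $\beta>2$. On each coordinate cube, Hölder's inequality and (T2) give, for continuous $H$,
$$\|f_p-H\|_p\le C'\|\bar F_p-H\|_{L^\beta}+o(1).$$
Taking $H$ constant shows that the means are bounded. Thus a subsequence satisfies $f_p\to F$ and $F_p\to F$ in $L^2$, with
$$\|\nabla F\|_{L^\alpha}^2\le C'\liminf\mathcal E_p(f_p). \tag{10}$$

### D. Convergence of the energies

Put $\mathcal E(F)=\sigma_d\int_{\mathcal M}|\nabla F|^2\rho$.

**Lemma 7.**

*(a) If $f_p\to F$ with bounded energies, then $\liminf\mathcal E_p(f_p)\ge\mathcal E(F)$.*

*(b) For smooth $F$, there are $f_p\to F$ with $\limsup\mathcal E_p(f_p)\le\mathcal E(F)$.*

*Proof.* Choose finitely many disjoint coordinate cubes covering all but an arbitrarily small part of $\mathcal M$. In (a) we discard the remainder. In (b) we put $f_p=F$ there. Its energy is small by (T2), since $\hat W_{ij}c_{ij}\le1$. So it suffices to treat one cube.

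(a) Choose $x$ uniformly, and attach to $\omega_p(x)$ the function $G_p=(f_p-F_p(x))/\varepsilon$. By (9), its values on bounded sets are bounded in $L^\alpha$, and $\alpha>1$. Along a subsequence attaining the lower limit, $(x,\omega_p(x),G_p)$ converges in law to some $(x,\omega_x,G)$.

Moving $x$ by $\varepsilon y$ changes its law by $O(\varepsilon)$. So, given $x$, the graph and the increments of $G$ are jointly stationary. The quotients $(F_p(x+\varepsilon y)-F_p(x))/\varepsilon$ are uniformly integrable and converge weakly to $dF(x)\cdot y$. Thus, given $x$, the function $G$ is a potential of slope $dF(x)$. Fatou's lemma and (7) prove (a).

(b) Let $P_t=(0,t)^d$. For $\varphi\in C_c^\infty(P_t)$ put
$$I(\omega,\xi,\varphi)=\sum_{\{y,y'\}\subset P_t}w_{yy'}\big(\xi\cdot(y-y')+\varphi(y)-\varphi(y')\big)^2+3\sum_{y\in P_t,\,y'\notin P_t}w_{yy'}\varphi(y)^2 .$$
We first show that
$$\limsup_{t\to\infty}\ t^{-d}\,E\inf_\varphi I(\omega_x,\xi,\varphi)\le\sigma_d\,\tilde\rho(x)|\xi|_x^2. \tag{11}$$

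Let $G$ be a potential of slope $\xi$ with finite energy. Set $\bar G=E[G-G(0)\mid\omega_x]$, and set $u(y)=\bar G(y)-\xi\cdot y$ at the nodes. By Jensen's inequality, the expected energy of $\bar G$ inside $P_t$ is at most $t^de(G)$. The mean ergodic theorem in each coordinate direction, together with ergodicity of the Poisson process, gives $E|u(y)|=o(\|y\|)$.

Take a smooth cutoff $0\le\chi\le1$, supported inside the unit cube and equal to $1$ outside a set of volume $\gamma$. At the nodes, let $\varphi(y)$ be $\chi(y/t)$ times $u(y)$ clipped to $[-\gamma't,\gamma't]$, and interpolate smoothly. The expected fraction of clipped nodes tends to zero.

Across an edge, the increment of $\xi\cdot y+\varphi$ is a convex combination of the increments of $\bar G$ and $\xi\cdot y$, plus an error of at most $\gamma'\,\mathrm{Lip}(\chi)\|y-y'\|$. The coefficient of $\bar G$ is one unless an end is clipped or has $\chi<1$. On an edge leaving $P_t$, the value $|\varphi(y)|$ obeys the same error bound. The quantities $\sum_{y'}w_{yy'}\|y-y'\|^2$ are stationary and integrable. Letting $t\to\infty$, $\gamma'\to0$ and $\gamma\to0$, in that order, bounds the left side of (11) by $e(G)$. Now (7) gives (11).

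Tile the coordinate cube with cubes of side $t\varepsilon$. On the tile with corner $x$, set $f_p=F+\varepsilon\varphi((\cdot-x)/\varepsilon)$. Here $\varphi$ minimizes $I(\omega_p(x),dF(x),\cdot)$ over a fixed finite list of test functions containing $0$.

Each edge contributes a bounded amount to $I$, by Lemma 1(b). So after averaging over shifts of the tiling, (T1) and (T2) allow passage to the limit. For edges between tiles, use $(a_1+a_2+a_3)^2\le3\sum a_j^2$. The two terms involving $\varphi$ are included in $I$, and the term involving $F$ contributes $O(1/t)$ on average.

Choose a shift that is no worse than the average. Enlarge the list to a countable dense set, let $t\to\infty$, and apply (11). The value at $\varphi=0$ justifies passing these limits through the integral in $x$. A diagonal sequence proves (b). ∎

### E. Eigenvalues and eigenvectors

Apply Lemma 7(b) to a nonconstant $F$. Then (10) shows that $\sigma_d>0$.

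Let $F_1,\dots,F_k$ be orthonormal eigenfunctions for $\mu_1,\dots,\mu_k$. Let $f_p^{(j)}\to F_j$ be given by Lemma 7(b), so that $\mathcal E_p(f_p^{(j)})\to\sigma_d\mu_j$. Lemma 7(a), applied to $f_p^{(i)}\pm f_p^{(j)}$, shows that the mixed energy terms tend to zero. The min–max principle gives
$$\limsup\phi_j(\hat L)\le\sigma_d\mu_j,\qquad j\le k .$$

The first $k$ normalized eigenvectors therefore have bounded energy. By Sec. C, every subsequence has a further subsequence along which they converge to orthonormal functions $H_1,\dots,H_k$. By Lemma 7(a),
$$\mathcal E(H_j)\le\liminf\phi_j(\hat L)\le\sigma_d\mu_j .$$
Since $\sigma_d>0$, induction on $j$ and the variational characterization of $\mu_j$ show that equality holds, and that $H_j$ is an eigenfunction for $\mu_j$. This proves both assertions of Theorem 2. ∎
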